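\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\title{The Best Accuracy of the Sigma-Model\\ for Smooth Confining Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-level correlation function of a unitary ensemble of $N\times N$ matrices, unfolded and smoothed over the mean energy, is compared with its sigma-model value uniformly on an interval of bulk energies. For every confining potential that is smooth near the interval, and every smooth unfolding, the difference is shown to be at least of order $N^{-4}$. Nothing is assumed about the number of bands or the spectral edges. For potentials analytic on the whole line the optimal order is $N^{-2}$. Smooth potentials attaining $N^{-4}$ are constructed. Among potentials with the single regular band $[-1,1]$, they exist for the interval $[x_1,x_2]$ if and only if $\artanh x_2-\artanh x_1<\sqrt2\,\pi$.
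\end{abstract}

\section{Introduction}

Since the work of Wigner and Dyson, the eigenvalues of large random matrices have been the standard model for the levels of complex quantum systems \cite{Mehta}. For the unitary symmetry, two levels that are $s$ mean spacings apart have the limiting correlation function
\begin{equation}
R_\sigma(s)=1-\frac{\sin^2\pi s}{(\pi s)^2}.
\label{eq:sigma}
\end{equation}
In the supersymmetry method this formula comes from the zero-dimensional $\sigma$-model \cite{Efetov}, and in the method of orthogonal polynomials from the sine kernel. It holds as $N\to\infty$ for the distribution $\exp\{-N\,\mathrm{Tr}\,V(H)\}$ with a wide class of potentials $V$ \cite{DKMVZ,LL}. When the energy difference $\omega$ is comparable to the band width, the smoothed correlator of a one-band ensemble takes another universal form \cite{AJM,BZ}.

Several corrections to these limits are known. Kravtsov and Mirlin found a term proportional to $\sin^2\pi s$ for disordered metals \cite{KM}. Lu\v{c}i\'{c} kept the quadratic fluctuations around the saddle point of the Gaussian ensemble. He obtained a correction of order $N^{-2}$ to $N^{-2}\langle G^+G^-\rangle^c$ for small $\omega$ and a correction to the smoothed correlator for large $\omega$, and he suggested that non-Gaussian ensembles be examined next \cite{Lucic}. For the circular ensemble the first correction to (\ref{eq:sigma}) is $-\sin^2(\pi s)/3N^2$. It has been used to interpret the Riemann zeros \cite{BBLM,BFM}, and the full expansion is studied in \cite{FS}. For Hermitian matrices with a convex analytic potential, the unsmoothed kernel converges at the rate $N^{-1}$ and the oscillating correction to the density is known \cite{KSSV}. Unfolded statistics are treated in \cite{SV}, and non-analytic potentials, under global assumptions, in \cite{MM}.

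These works estimate the correction in a given ensemble. The question considered here is how much of it can be removed by the choice of the potential and of the unfolding. The correlator is smoothed over the mean energy and compared with (\ref{eq:sigma}) uniformly on a fixed interval, near which $V$ is $C^\infty$ and the limiting density is positive. The potential is always confining, that is, it grows faster than any multiple of $\log|x|$. Three results are proved.
\begin{enumerate}
\item No such potential and no smooth unfolding give an error $o(N^{-4})$, even along a subsequence (Theorem \ref{th:four}).
\item If $V$ is analytic on the real line, the best order is $N^{-2}$ (Theorem \ref{th:two}).
\item There are $C^\infty$ potentials, independent of $N$, with error $O(N^{-4})$. In the regular one-band class the intervals on which this is possible are determined exactly. A centered interval can cover up to about $97.7\%$ of the band (Theorem \ref{th:example}).
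\end{enumerate}
The first result rests on a sum rule, equation (\ref{eq:sumrule}). It says that once the $N^{-2}$ term has been cancelled, a fixed combination of the $N^{-4}$ coefficients is a positive multiple of the fourth power of the amplitude of the density oscillations. To apply it without information on the rest of the spectrum, the kernel is controlled to all orders from local smoothness alone. The algebra used for this is that of de Branges functions and the Schur algorithm \cite{dB,Khr}. The examples are analyzed by the methods of \cite{DKMVZ,MM}.

Section \ref{sec:review} contains the definitions and the classical identities. The kernel is analyzed in section \ref{sec:kernel}, and the theorems are derived in section \ref{sec:cor}. An estimate of oscillatory integrals and the one-band asymptotics are left to appendices \ref{ap:osc} and \ref{ap:one}.

\section{Short Review of the Method of Orthogonal Polynomials}
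\label{sec:review}

Throughout, $V:\mathbb R\to\mathbb R$ is continuous and \emph{confining}: $V(x)/\log|x|\to\infty$ as $|x|\to\infty$. Let $p_n$ be the orthonormal polynomials of the weight $w=e^{-NV}$. The two-level correlation function is
\begin{equation}
R(x,y)=K(x,x)K(y,y)-K(x,y)^2,\qquad
K(x,y)=\sqrt{w(x)w(y)}\sum_{n<N}p_n(x)p_n(y).
\end{equation}
The dependence on $N$ is usually suppressed, and $N$ is assumed large.

An open interval $J$ is a \emph{bulk interval} if $V\in C^\infty(J)$ and the equilibrium measure of $V$ has a continuous positive density $\rho$ on $J$. By Totik's theorem \cite{Totik} (see also \cite{LL}),
\begin{equation}
K(x,x)/N\to\rho(x)\quad\text{locally uniformly on }J.
\label{eq:totik}
\end{equation}

A sequence of functions is called \emph{regular} if each derivative, including the zeroth, is bounded on compact sets uniformly in $N$. The interpolation inequalities for derivatives will be used in the following form. If a regular sequence tends to zero, so do its derivatives. If it is $O(N^{-c})$, its derivatives are $O(N^{-c'})$ for every $c'<c$. These statements are locally uniform.

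An \emph{unfolding} is any sequence of real functions $F_N$ converging on $J$, locally uniformly with all derivatives, to a primitive $F$ of $\rho$. (It will be seen that $\rho$ is smooth.) With $X=F_N^{-1}$ and $t_{1,2}=t\pm s/2N$, the unfolded correlator and its smoothed version are
\begin{align}
R_N(t,s)&=N^{-2}X'(t_1)X'(t_2)\,R\bigl(X(t_1),X(t_2)\bigr),\\
\overline R_N(t,s)&=\int\eta(\tau)\,R_N(t+\ell\tau,s)\,d\tau .
\end{align}
Here $\eta\in C_c^\infty(\mathbb R)$ has integral one, and $N^{-1+\delta}\le\ell\le N^{-\delta}$ for a fixed $\delta>0$. Fix compact intervals $I\subset J$ and $\Sigma\subset[0,\infty)$ of positive length. The error of the $\sigma$-model is
\begin{equation}
\Delta_N=\sup_{x\in I,\ s\in\Sigma}\bigl|\overline R_N(F_N(x),s)-R_\sigma(s)\bigr|.
\label{eq:Delta}
\end{equation}

Write the recurrence as $xp_n=d_{n+1}p_{n+1}+c_np_n+d_np_{n-1}$, and put
\[
\mathcal C[\phi](z)=\frac1{2\pi i}\int\frac{\phi(x)\,dx}{x-z},\qquad
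q_n=2\pi i\,\mathcal C[p_nw],\qquad m=-\frac{q_N}{d_Nq_{N-1}}.
\]
It is classical \cite{Akh} that $d_N(p_Nq_{N-1}-p_{N-1}q_N)=-1$, and that $m$, the tail of the Jacobi continued fraction, is the Stieltjes transform of a probability measure with second moment $c_N^2+d_{N+1}^2$. Confinement gives
\begin{equation}
c_N^2+d_{N+1}^2\le\int x^2p_N^2w\,dx\le C.
\label{eq:tight}
\end{equation}
Indeed, $\int_{-1}^1p_N^2\le e^{CN}$, so expansion in Legendre polynomials yields $|p_N(x)|\le(C|x|)^N$ for $|x|\ge1$. Hence $p_N^2w\le|x|^{-4N}$ outside a fixed interval.

The number $\zeta=-p_N(-i)/d_Np_{N-1}(-i)$ has positive imaginary part. Define
\[
E=(\pi/\Im\zeta)^{1/2}(p_N+d_N\zeta p_{N-1}),\qquad E^*(z)=\overline{E(\bar z)},\qquad\psi=E\sqrt w .
\]
All $N$ zeros of $E$ lie in the lower half-plane, and $E(-i)=0$. The Christoffel--Darboux formula, and the reproducing property at the point $-i$, become
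\begin{equation}
K(x,y)=\frac{\Im[\overline{\psi(x)}\psi(y)]}{\pi(x-y)},\qquad
\int\frac{|\psi(x)|^2}{1+x^2}\,dx=\pi .
\label{eq:CD}
\end{equation}
In the upper half-plane set
\begin{equation}
A=\mathcal C[E^*w],\quad B=\mathcal C[Ew],\quad
f=\frac BA=\frac{m-\zeta}{m-\bar\zeta},\quad G=\frac{E^*}E .
\label{eq:AB}
\end{equation}
Then $|f|<1$, $|G|<1$ and $G(i)=0$. The Wronskian identity reads
\begin{equation}
EA-E^*B=EA\,(1-fG)=1.
\label{eq:wronski}
\end{equation}
For each $N$, the functions $A$ and $B$ are smooth up to $J$. There the Plemelj formula and (\ref{eq:wronski}) give
\begin{equation}
Ew=\bar A+B,\qquad|A|^2-|B|^2=w .
\label{eq:plemelj}
\end{equation}
Finally, $K(x,x)=({E^*}'E-E'E^*)w/2\pi i$, and $E,E^*$ are orthogonal to polynomials of degree at most $N-2$. Therefore
\begin{equation}
\int\frac{K(x,x)}{x-z}\,dx={E^*}'B-E'A=\frac{fG'}{1-fG}-\frac{E'}E .
\label{eq:trace}
\end{equation}

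\section{The Kernel Beyond the $\sigma$-model}
\label{sec:kernel}

In this section the kernel is expressed exactly through one rapid phase and one amplitude, and the amplitude is shown to vary slowly. On $J$ write
\[
A/\sqrt w=u\,e^{i\Phi},\qquad B/\sqrt w=v\,e^{i\Phi},\qquad|u|^2-|v|^2=1 .
\]
The real function $\Phi$ is fixed, up to a constant, by the condition $u'\bar u-v'\bar v=0$. With $\gamma=v'u-u'v$ it follows that
\begin{equation}
u'=\gamma\bar v,\qquad v'=\gamma\bar u,\qquad\psi=\bar u\,e^{-i\Phi}+v\,e^{i\Phi}.
\label{eq:uv}
\end{equation}
Put $\alpha=u(x)\overline{u(y)}-v(x)\overline{v(y)}$ and $\beta=v(x)u(y)-u(x)v(y)$. Then (\ref{eq:CD}) takes the form
\begin{align}
K(x,y)&=\frac{\Im\bigl[\alpha\,e^{i(\Phi(x)-\Phi(y))}-\beta\,e^{i(\Phi(x)+\Phi(y))}\bigr]}{\pi(x-y)},
\label{eq:K}\\
\pi K(x,x)&=\Phi'-\Im\bigl[\gamma e^{2i\Phi}\bigr],
\label{eq:Kdiag}
\end{align}
where $|\alpha|^2-|\beta|^2=1$ and
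\begin{equation}
\partial_x\alpha=\gamma(x)\bar\beta,\quad\partial_x\beta=\gamma(x)\bar\alpha,\qquad\alpha(y,y)=1,\quad\beta(y,y)=0 .
\label{eq:ode}
\end{equation}

\begin{proposition}
\label{pr:local}
On any bulk interval $J$ of a confining potential, $\gamma$ is regular and $\Phi'/\pi N\to\rho$ locally uniformly with all derivatives. Every subsequential limit of $|\gamma|^2$ is real analytic on $J$ and is not identically zero.
\end{proposition}

\begin{proof}
Fix a compact interval $J_1\subset J$. Statements about boundary values refer to its interior. Call a sequence of functions holomorphic in the upper half-plane \emph{tame} if it is $O((\Im z)^{-2})$ on bounded sets, uniformly in $N$.

\emph{Preliminary bounds.} Let $\vartheta=-\arg E$. Then $\pi K(x,x)=|\psi|^2\vartheta'$ and $\int_{\mathbb R}\vartheta'=\pi N$. By (\ref{eq:totik}) and (\ref{eq:CD}),
\[
\int_{J_1}\bigl(|\psi|^2+|\psi|^{-2}\bigr)dx\le C .
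\]
Let $\Lambda$ be the outer function with modulus $|\psi|$ on $J_1$ and $1$ on the rest of the line. Jensen's inequality and the integral formula for $\log\Lambda$ give the first two of the following bounds, valid on bounded sets. The Schwarz lemma for $G$ gives the third:
\begin{equation}
|\Lambda|^{\pm2}\le\frac C{\Im z},\qquad
\Bigl|\frac{\Lambda'}\Lambda\Bigr|\le\frac C{(\Im z)^2},\qquad
\frac1{|1-fG|}+|G'|\le\frac C{\Im z}.
\label{eq:apriori}
\end{equation}
Set
\[
D=\frac\Lambda E,\qquad a=\frac AD=\frac1{\Lambda(1-fG)},\qquad b=\frac BD=fa .
\]
Thus $a,b,\Lambda$ and $G\Lambda$ are tame. On $J_1$ one has $D=\sqrt w\,e^{i\theta/2}$ with $\theta$ real, and (\ref{eq:plemelj}) becomes
\begin{equation}
\bar a=\Lambda-b\,e^{i\theta},\qquad\bar b=G\Lambda-a\,e^{i\theta},\qquad|a|^2-|b|^2=1 .
\label{eq:key}
\end{equation}

\emph{The phase.} Extend $-V/2$ from $J_1$ to a function in $C_c^\infty(\mathbb R)$, and let $\Xi$ be its Schwarz integral. The function $D'/ND-\Xi'$ is tame, because $|E'/E|\le N/\Im z$. It is purely imaginary on $J_1$, so it continues across $J_1$ by reflection. Take a disc whose diameter $[x_1,x_2]$ is interior to $J_1$. After multiplication by $(z-x_1)^2(z-x_2)^2$ the function is uniformly bounded on the boundary circle, and hence inside. Consequently $\theta'/N$ is regular.

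By (\ref{eq:trace}) and (\ref{eq:apriori}), the function
\[
\frac{D'}D-\int\frac{K(x,x)}{x-z}\,dx=\frac{\Lambda'}\Lambda-\frac{fG'}{1-fG}
\]
is tame. Its imaginary part on $J_1$, which is $\theta'/2-\pi K(x,x)$, is therefore bounded as a distribution (appendix \ref{ap:osc}). With (\ref{eq:totik}) and regularity, this proves that $\theta'/N\to2\pi\rho$ with all derivatives.

\emph{The amplitudes.} Let $\chi$ be a real test function supported inside $J_1$, and let $\lambda\ge0$. Estimate (\ref{eq:osc}) of appendix \ref{ap:osc}, applied with the phases $\lambda x$ and $\lambda x+\theta$, shows that both
\[
\int\chi\,a\,e^{i\lambda x}dx\quad\text{and}\quad
\int\chi\,\bar a\,e^{i\lambda x}dx=\int\chi\Lambda e^{i\lambda x}dx-\int\chi\,b\,e^{i(\lambda x+\theta)}dx
\]
are $O((1+\lambda)^{-k})$ for every $k$, uniformly in $N$. The Fourier transform of $\chi a$ thus decays rapidly in both directions, and $a$ is regular. The second identity in (\ref{eq:key}) gives the same conclusion for $b$. The first assertion now follows from
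\[
\Phi'=\theta'/2+\Im(a'\bar a-b'\bar b),\qquad\gamma=(b'a-a'b)\,e^{i(\theta-2\Phi)} .
\]

\emph{Analyticity.} Pass to a subsequence along which $a,b,\Lambda,G\Lambda$ converge in the half-plane. Their boundary values converge as distributions (appendix \ref{ap:osc}), while $ae^{i\theta}$ and $be^{i\theta}$ tend to zero as distributions by (\ref{eq:osc}). By (\ref{eq:key}), the limits of $a$ and $b$ on $J_1$ are boundary values of holomorphic functions from below as well as from above. By the edge-of-the-wedge theorem they are real analytic. So is the limit of $|\gamma|^2=|b'a-a'b|^2$.

\emph{Non-vanishing.} Suppose that $\gamma\to0$ along a subsequence. We have $|\gamma|=|a|^2|f'|$ and $|f|^2=1-|a|^{-2}$. Along a further subsequence, $f$ therefore tends uniformly on an interval to a constant of modulus less than one. Since $|f|\le1$, the two-constants theorem extends the convergence to the upper half-plane. By (\ref{eq:AB}), the hyperbolic distance between $m(z)$ and $m(i)$ then tends to zero for each $z$. But by (\ref{eq:tight}) a subsequence of $m$ converges to the Stieltjes transform of a probability measure, which is not constant. This is a contradiction.
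\end{proof}

By (\ref{eq:Kdiag}), $\Phi'/\pi$ is the smooth part of the mean density, and $|\gamma|/\pi$ is the amplitude of its oscillations. The choice $F_N'=\Phi'/\pi N$ will be called the \emph{natural unfolding}.

More can be said in the following class. Let $\mu\in C^\infty(\mathbb R)$ be analytic near $\pm1$, bounded below by a positive constant and above by a polynomial. Suppose that $\rho=\mu\sqrt{1-x^2}$ has mass one on $[-1,1]$. A \emph{regular one-band potential} is a function of the form
\begin{equation}
V(x)=2\int_{-1}^1\log|x-y|\,\rho(y)\,dy+V_0(x),
\label{eq:V}
\end{equation}
where $V_0=0$ on $[-1,1]$ and $V_0(x)=2\pi\bigl|\int_{\pm1}^x\mu(y)\sqrt{y^2-1}\,dy\bigr|$ for $\pm x>1$. The square-root singularities of the two terms cancel, so $V$ is $C^\infty$ and is analytic near $\pm1$. It is confining, and the variational conditions show that $\rho$ is its equilibrium density. For these potentials it is proved in appendix \ref{ap:one} that
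\begin{equation}
|\gamma|^2=\frac1{4(1-x^2)^2}+O(N^{-2}),\quad
\Im(\gamma'\bar\gamma)=O(N^{-1}),\quad
\frac{\Phi'}{\pi N}=\rho+O(N^{-2}),
\label{eq:oneband}
\end{equation}
locally uniformly on $(-1,1)$, with all derivatives. The leading value of $|\gamma|$ agrees with \cite[Theorem 1.5]{KSSV}.

\section{The Correlation Functions}
\label{sec:cor}

\subsection{Large $\omega$ regime}

For $\omega=x-y\ne0$ the connected density-density correlator is $-K(x,y)^2/N^2$. By (\ref{eq:K}), its non-oscillating part is
\begin{equation}
-\frac{1+2|\beta(x,y)|^2}{2\pi^2N^2\omega^2}.
\label{eq:large}
\end{equation}
For a regular one-band potential, (\ref{eq:oneband}) shows that $\arg\gamma$ varies by $O(N^{-1})$. By (\ref{eq:ode}), $|\beta|^2/\omega^2$ is a smooth functional of $\gamma$ that is unchanged by a constant phase and by conjugation. The variation of the phase therefore enters only at second order. For positive $\gamma$ one has $\beta=\sinh\int_y^x\gamma$, so (\ref{eq:large}) equals
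\[
-\frac{1-xy}{2\pi^2N^2\omega^2\sqrt{(1-x^2)(1-y^2)}}+O(N^{-4}).
\]
This recovers the result of \cite{AJM,BZ}, with a remainder that stays bounded as $\omega\to0$ in the bulk. The pole $\omega^{-6}$ in the $N^{-4}$ term of \cite{Lucic} is thus absent from the exact correlator. The possibility that neglected terms contribute at that order was raised there.

\subsection{Small $\omega$ regime}

Now regard $\Phi,\alpha,\beta$ as functions of the unfolded variable. In this subsection primes denote $t$-derivatives, and $\Phi_{1,2}$, $X_{1,2}$, $g_{1,2}$ are values at $t_{1,2}=t\pm h/2$, where $h=s/N$. Equations (\ref{eq:ode}) hold with $\gamma$ replaced by $g=X'\cdot\gamma\circ X$. From (\ref{eq:K}) and (\ref{eq:Kdiag}),
\[
R_N=R_N^0+\sum_{k=\pm1,\pm2}r_k(t,s)\,e^{ik(\Phi_1+\Phi_2)},
\]
where
\begin{gather}
R_N^0=\frac{\Phi_1'\Phi_2'}{\pi^2N^2}-\frac{Z_0-\Re\bigl[Z_1e^{2i(\Phi_1-\Phi_2)}\bigr]}{2\pi^2N^2},
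\label{eq:R0}\\
Z_0=\frac{T\,(1+2|\beta|^2)}{h^2},\qquad
Z_1=\frac{T\alpha^2}{h^2}+g_1\bar g_2,\qquad
T=\frac{h^2X_1'X_2'}{(X_1-X_2)^2}.\nonumber
\end{gather}
By Proposition \ref{pr:local}, the quotients $(\Phi_1-\Phi_2)/s$, $(\alpha-1)/s$ and $\beta/s$ are regular in $(t,s)$, including at $s=0$. Hence $R_N^0$ and the $r_k$ are regular. Since $\Phi'\ge cN$ and $N\ell\ge N^\delta$, repeated integration by parts gives
\begin{equation}
\overline R_N(t,s)=\int\eta(\tau)R_N^0(t+\ell\tau,s)\,d\tau+O(N^{-\infty}).
\label{eq:smooth}
\end{equation}

Let $S=\{X,t\}=X'''/X'-\frac32(X''/X')^2$ be the Schwarzian derivative, and put
\[
U=\frac{S''}{240}+\frac{S^2}{60},\quad\nu=|g|^2,\quad j=\Im(g'\bar g),\quad p=\Re(g''\bar g),\quad q=|g'|^2 .
\]
Both $\beta$ and $\arg\alpha$ are odd in $h$. Taylor expansion and iteration of (\ref{eq:ode}) give
\begin{align*}
T&=1+Sh^2/6+Uh^4+O(h^6),\\
\beta&=gh+(g''/24+\nu g/6)h^3+O(h^5),\\
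|\alpha|^2-1=|\beta|^2&=\nu h^2+(p/12+\nu^2/3)h^4+O(h^6),\\
\arg\alpha&=jh^3/6+O(h^5),\\
g_1\bar g_2&=\nu+ijh+(p-q)h^2/4+O(h^3).
\end{align*}
It follows that
\[
Z_0=h^{-2}+\kappa+W_0h^2+O(h^4),\qquad
Z_1=h^{-2}+\kappa+\tfrac43ijh+W_1h^2+O(h^3),
\]
with
\begin{gather}
\kappa=\frac S6+2\nu=\frac{12|\gamma|^2-\{F_N,x\}}{6\,(dF_N/dx)^2},
\label{eq:kappa}\\
W_0=U+\frac{S\nu}3+\frac p6+\frac{2\nu^2}3,\qquad
W_1=U+\frac{S\nu}6+\frac p3-\frac q4+\frac{\nu^2}3.\nonumber
\end{gather}

Write $\Phi'=\pi N(1+\varepsilon)$. The function $\varepsilon$ tends to zero with all derivatives, and it vanishes for the natural unfolding. Let $\|\varepsilon\|$ be its $C^2$ norm on a small fixed neighborhood of $t$. Substitution in (\ref{eq:R0}) yields
\begin{align}
R_N^0-R_\sigma={}&\varepsilon\Bigl(2-\frac{\sin2\pi s}{\pi s}\Bigr)-\frac{\kappa\sin^2\pi s}{\pi^2N^2}-\frac{2j\,s\sin2\pi s}{3\pi^2N^3}\nonumber\\
&-\frac{s^2(W_0-W_1\cos2\pi s)}{2\pi^2N^4}+O\bigl(\varepsilon(t)^2+N^{-2}\|\varepsilon\|+N^{-5}\bigr).
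\label{eq:expansion}
\end{align}

The coefficients in this expansion are not independent. Since $\nu''=2p+2q$,
\[
2W_1-7W_0=-\frac{S''}{48}-\frac{S^2}{12}-2S\nu-\frac{\nu''}4-4\nu^2 .
\]
Comparison with (\ref{eq:kappa}) gives the sum rule
\begin{equation}
2W_1-7W_0+3\kappa^2+\tfrac18\kappa''=8\,|g|^4 .
\label{eq:sumrule}
\end{equation}

As a check, the circular ensemble corresponds to $X=\tan\pi t$ and $g=0$. Then $\kappa=\pi^2/3$ and $W_0=W_1=\pi^4/15$, which reproduces its known expansion \cite{FS}. For the Gaussian potential $V=2x^2$, with the natural unfolding, (\ref{eq:oneband}) gives
\[
\overline R_N(F_N(x),s)=R_\sigma(s)-\frac{8+3x^2}{48(1-x^2)^3}\,\frac{\sin^2\pi s}{N^2}+o(N^{-2}).
\]

\subsection{The lower bounds}

Suppose that $\Delta_N=o(N^{-k})$ along a subsequence, where $k=2$ or $4$. The estimates below hold along it, locally uniformly for $t$ in the interior of $F(I)$ and uniformly for $s\in\Sigma$.

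First the smoothing is removed. Put $e=R_N^0-R_\sigma$, which is regular. If $e=O(N^{-c})$, interpolation gives $\ell\,\partial_te=O(N^{-c-\delta/2})$. Then (\ref{eq:smooth}) gives $e=o(N^{-k})+O(N^{-c-\delta/2})$. Starting from $c=0$, finitely many repetitions lead to $e=o(N^{-k})$.

Next the coefficients are separated. The five functions
\[
2-\frac{\sin2\pi s}{\pi s},\quad\sin^2\pi s,\quad s\sin2\pi s,\quad s^2,\quad s^2\cos2\pi s
\]
are linearly independent on $\Sigma$. After the term $\varepsilon(t)^2$ is absorbed on the left, (\ref{eq:expansion}) therefore implies
\begin{equation}
|\varepsilon|+\frac{|\kappa|}{N^2}+\frac{|j|}{N^3}+\frac{|W_0|+|W_1|}{N^4}\le o(N^{-k})+\frac{C\|\varepsilon\|}{N^2}.
\label{eq:separate}
\end{equation}

For $k=4$ this first gives $\varepsilon=O(N^{-2})$, and so $\|\varepsilon\|=O(N^{-1})$ by interpolation. Used again, it gives $\varepsilon=O(N^{-3})$, and so $\|\varepsilon\|=o(N^{-2})$. A third use shows that $\kappa$, $W_0$ and $W_1$ tend to zero. Since $\kappa$ is regular, $\kappa''\to0$ as well. The sum rule now forces $\gamma\to0$ in the interior of $I$, contrary to Proposition \ref{pr:local}. Together with (\ref{eq:smooth}) and (\ref{eq:expansion}) for $\varepsilon=0$, this proves the first result.

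\begin{theorem}
\label{th:four}
Let $V$ be confining, and let $I$ be a compact interval of positive length in a bulk interval. For every unfolding, the error (\ref{eq:Delta}) satisfies
\[
\liminf_{N\to\infty}N^4\Delta_N>0 .
\]
For the natural unfolding, $\Delta_N=O(N^{-2})$.
\end{theorem}

For $k=2$, inequality (\ref{eq:separate}) gives $\kappa\to0$. Let $Q\ge0$ be a limit of $|\gamma|^2$ along a further subsequence. By (\ref{eq:kappa}), $\{F,x\}=12Q$ on $I$. Since $\{F,x\}=-2\rho^{1/2}(\rho^{-1/2})''$, with derivatives now taken in $x$, this is the equation
\begin{equation}
(\rho^{-1/2})''+6Q\,\rho^{-1/2}=0\qquad\text{on }I .
\label{eq:sturm}
\end{equation}

Suppose that $V$ is analytic on $\mathbb R$. Its equilibrium measure then has a continuous, compactly supported density, which is analytic wherever it is positive \cite{DKM}. Take for $J$ the component of $\{\rho>0\}$ that contains $I$, and choose the subsequence so that $|\gamma|^2$ converges on all of $J$. By Proposition \ref{pr:local}, $Q$ is analytic, so (\ref{eq:sturm}) extends to $J$. Thus $\rho^{-1/2}$ is concave on a bounded interval and tends to $+\infty$ at its ends. This is impossible, and the second result follows.

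\begin{theorem}
\label{th:two}
If, in Theorem \ref{th:four}, $V$ is real analytic on $\mathbb R$, then $\liminf N^2\Delta_N>0$ for every unfolding. For the natural unfolding, $\Delta_N$ is exactly of order $N^{-2}$.
\end{theorem}

The supremum over an interval is needed here. The potential $V=4x^4/3$ has $\mu=4(1+2x^2)/3\pi$, so that $\{F,x\}=3$ at $x=0$. By (\ref{eq:oneband}) and (\ref{eq:kappa}), its $N^{-2}$ correction vanishes at the band center.

\subsection{Ensembles attaining the bound}

For a regular one-band potential, $Q=1/4(1-x^2)^2$. Put $\xi=\artanh x$ and $\rho^{-1/2}=\sqrt{1-x^2}\,Y(\xi)$. Equation (\ref{eq:sturm}) becomes $Y''+Y/2=0$. (The same family of equations appears in Hille's proof that Nehari's univalence criterion is sharp \cite{Hille}.) An error $o(N^{-2})$ along a subsequence therefore requires
\begin{equation}
\rho(x)=\frac{c}{(1-x^2)\cos^2\bigl[(\artanh x-\xi_0)/\sqrt2\,\bigr]}
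\label{eq:rho}
\end{equation}
on $I$, with a cosine that has no zero there. This is impossible if the length of $I$ in the variable $\xi$ is at least $\sqrt2\,\pi$.

If that length is smaller, let $\xi_0$ be the midpoint. Choose $c$ so that (\ref{eq:rho}) gives $I$ any prescribed mass in $(0,1)$, and use (\ref{eq:rho}) on a slightly larger interval whose mass is still below one. Extend $\mu=\rho/\sqrt{1-x^2}$ to a smooth positive function, constant near $\pm1$ and outside $[-1,1]$, so that the total mass is one. Then define $V$ by (\ref{eq:V}).

Near $I$ this density satisfies $\{F,x\}=3/(1-x^2)^2$. For the natural unfolding, (\ref{eq:oneband}) and (\ref{eq:kappa}) give
\[
\varepsilon=0,\qquad\kappa=O(N^{-2}),\qquad j=O(N^{-1}).
\]
Every term in (\ref{eq:expansion}) is then $O(N^{-4})$. With (\ref{eq:smooth}) and Theorem \ref{th:four}, this proves the last result.

\begin{theorem}
\label{th:example}
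Let $I=[x_1,x_2]$, where $-1<x_1<x_2<1$.

(a) If $\artanh x_2-\artanh x_1<\sqrt2\,\pi$, there is a regular one-band potential, independent of $N$, for which the natural unfolding gives
\[
cN^{-4}\le\Delta_N\le CN^{-4}
\]
with $c>0$, for all large $N$. The equilibrium mass of $I$ can be any number in $(0,1)$.

(b) Otherwise, $\liminf N^2\Delta_N>0$ for every regular one-band potential and every unfolding.
\end{theorem}

For $I=[-x_2,x_2]$ the condition in (a) is $x_2<\tanh(\pi/\sqrt2)\approx0.977$.

\section{Conclusion}

For a confining potential that is smooth in the bulk, the leading correction to the smoothed and naturally unfolded correlator has two parts. One comes from the oscillations of the density, and the other is the Schwarzian derivative of the mean counting function. The two cannot cancel on an interval when the potential is analytic on the real line. They do cancel for the one-band density (\ref{eq:rho}), and the $\sigma$-model is then accurate to order $N^{-4}$. The sum rule (\ref{eq:sumrule}) excludes any further improvement.

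The lower bounds concern intervals of energies and the unitary symmetry. The best rate at a single energy, and the corresponding questions for the orthogonal and symplectic ensembles, are not settled here.

\appendix

\section{Oscillatory integrals of tame functions}
\label{ap:osc}

Let $P$ be a tame sequence, each member of which is continuous up to an open real interval. Let $\chi$ be a test function on that interval, and let $\lambda\ge0$. Suppose that the real phase $\phi$ satisfies $\phi'\ge c\lambda$ and $|\phi^{(n)}|\le C_n\lambda$, $n\ge1$, near the support of $\chi$. Then, for every $k$ and uniformly in $N$,
\begin{equation}
\int\chi P\,e^{i\phi}\,dx=O\bigl((1+\lambda)^{-k}\bigr).
\label{eq:osc}
\end{equation}

To see this, take $n\ge2$ and set $\tilde\phi(x+iy)=\sum_{l\le n}\phi^{(l)}(x)(iy)^l/l!$. Extend $\chi$ in the same way, with a cutoff at a small fixed height. On the support of $\tilde\chi$, for $y>0$,
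\[
\Im\tilde\phi\ge c\lambda y/2,\qquad
\bigl|\bar\partial(\tilde\chi e^{i\tilde\phi})\bigr|\le C(1+\lambda)\,y^ne^{-c\lambda y/2}.
\]
Stokes' formula gives
\[
\int\chi Pe^{i\phi}dx=2i\iint_{y>0}P\,\bar\partial(\tilde\chi e^{i\tilde\phi})\,dx\,dy=O\bigl((1+\lambda)^{2-n}\bigr),
\]
which proves (\ref{eq:osc}). For $\phi=0$ the same formula shows that the boundary values of a tame sequence are bounded as distributions. By dominated convergence, it also shows that they converge to the boundary value of the limit whenever $P$ converges in the half-plane.

\section{Asymptotics for one band}
\label{ap:one}

The estimates (\ref{eq:oneband}) are proved here. The parametrices are those of \cite{DKMVZ}, and the lack of analyticity inside the band is handled by a $\bar\partial$ argument, as in \cite{MM}. The Pauli matrices are denoted by $\sigma_k$, and $F(x)=\int_1^x\rho$.

Let $\mathcal Y$ be the solution of the usual Riemann--Hilbert problem for $p_N$. In the upper half-plane,
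\[
\mathcal Y=\Gamma\mat{E}{B}{E^*}{A}
\]
with a constant invertible matrix $\Gamma$. The matrix $\Psi=\mathcal Y\exp[-N\sigma_3\int\log(z-y)\rho(y)\,dy]$ tends to $1$ at infinity. Its jumps $\Psi_-^{-1}\Psi_+$ are
\[
\mat{e^{2\pi iNF}}{1}{0}{e^{-2\pi iNF}}\ \text{ on }(-1,1),\qquad
\mat{1}{e^{-NV_0}}{0}{1}\ \text{ elsewhere}.
\]

Fix a compact interval in $(-1,1)$. Take discs of small radius $2r$ about $\pm1$ that stay away from it and in which $V$ and $\mu$ are analytic. Let $\tilde F$ be an almost analytic extension of $F$, equal to the analytic one in the discs. Let $\chi=\chi(\Im z)$ be a cutoff equal to one near the real axis, with width much smaller than $r$. Outside the discs of radius $r$, for $\pm\Im z>0$, put
\[
L=\mat{1}{0}{\pm\chi e^{\pm2\pi iN\tilde F}}{1}\ \text{ if }|\Re z|<1,\qquad
L=\mat{1}{\pm\frac12\chi e^{-NV_0(\Re z)}}{0}{1}\ \text{ otherwise}.
\]
Since $F'=\rho>0$ inside the band and $V_0>0$ outside it, $L$ is bounded and $\bar\partial L=O(N^{-\infty})$ off the real axis, in both the supremum and the integral norm. The outer parametrix
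\[
M=\Bigl(\frac{z-1}{z+1}\Bigr)^{\sigma_2/4}
\]
has the jump $i\sigma_2$ on $(-1,1)$. Multiplication shows that $ML$ has exactly the jumps of $\Psi$.

In each disc, the Airy parametrix of \cite{DKMVZ}, with the lenses closed again, is an invertible matrix $\Psi^{\rm loc}$ that is holomorphic off the real axis and has the jumps of $\Psi$. On the annulus between the radii $r$ and $2r$ it satisfies
\[
\Psi^{\rm loc}=\bigl(1+\Theta/N+O(N^{-2})\bigr)ML .
\]
Here $\Theta$ is independent of $N$ and is meromorphic in the disc, with its only pole at the center. It is a scalar function times $M(\sigma_3\pm6i\sigma_1)M^{-1}$, which is the first correction in the Airy expansion. Since $M^T=M^{-1}$, the matrix $\Theta$ is symmetric. So is the sum $P$ of its principal parts at the two edges.

Define
\[
\Psi^{\rm out}=(1+P/N)ML,\qquad\Psi^{\rm in}=\bigl(1+(P-\Theta)/N\bigr)\Psi^{\rm loc}.
\]
They differ by $O(N^{-2})$ on the annuli. Joining them there by a partition of unity gives an invertible matrix $\tilde\Psi$ with the jumps of $\Psi$. The matrix $\Omega=(\bar\partial\tilde\Psi)\tilde\Psi^{-1}$ is $O(N^{-2})$ on the annuli, and elsewhere it is $O(N^{-\infty})$ in both norms. The ratio $Z=\Psi\tilde\Psi^{-1}$ is continuous and tends to $1$ at infinity, so
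\[
Z(z)=1-\frac1\pi\iint\frac{Z(z')\Omega(z')}{z-z'}\,d^2z' .
\]
Hence $Z=1+O(N^{-2})$. Near the chosen interval, $Z-1$ is the sum of a holomorphic $O(N^{-2})$ term and an $O(N^{-\infty})$ term. There the matrix $\mathcal M=\Psi_+L_+^{-1}$ satisfies
\begin{equation}
\mathcal M=\bigl(1+P/N+P_N/N^2\bigr)M_++O(N^{-\infty}),
\label{eq:M}
\end{equation}
with $P_N$ holomorphic and uniformly bounded.

On the other hand, $\Psi_+e^{-\pi iNF\sigma_3}=\mathcal Y_+w^{\sigma_3/2}$. With $\varphi=\Phi-\pi NF$, the definitions of section \ref{sec:kernel} and (\ref{eq:uv}) give the exact formulas
\begin{equation}
\mathcal M=\Gamma\mat{\bar u}{v}{\bar v}{u}e^{-i\varphi\sigma_3},\qquad
\mathcal M^{-1}\mathcal M'=\mat{-i\varphi'}{\gamma e^{2i\varphi}}{\bar\gamma e^{-2i\varphi}}{i\varphi'}.
\label{eq:logder}
\end{equation}
By Proposition \ref{pr:local} and the boundedness of $\mathcal M$, the $k$-th derivative of $\mathcal M$ is $O(N^k)$. By interpolation, every derivative of the remainder in (\ref{eq:M}) is then $O(N^{-\infty})$. Thus, with all derivatives,
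\[
\mathcal M^{-1}\mathcal M'=-\gamma_0\sigma_2+N^{-1}M_+^{-1}P'M_++O(N^{-2}),\qquad\gamma_0=\frac1{2(1-x^2)}.
\]
The matrix $M_+^{-1}P'M_+$ is symmetric. Let $d$ be its off-diagonal entry. Comparison with (\ref{eq:logder}) gives $\varphi'=O(N^{-1})$ and
\[
\gamma e^{2i\varphi}=i\gamma_0+d/N+O(N^{-2}),\qquad
\bar\gamma e^{-2i\varphi}=-i\gamma_0+d/N+O(N^{-2}).
\]
In the product of the last two equations the terms of order $N^{-1}$ cancel, which gives the first estimate in (\ref{eq:oneband}). The other two follow from these equations and the bound on $\varphi'$.

\end{document}
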